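\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\sv}{\mathrm{sv}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ftrue}{f^{\mathrm{o}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\allowdisplaybreaks

\title{The arithmetic cost of adaptivity for learning in Besov spaces:\\
a linearization theorem and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
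Deep ReLU networks attain the minimax rate, up to logarithms, on Besov spaces with spatially inhomogeneous smoothness, and linear estimators do not. Practical training algorithms are rarely linear in the labels, so this separation does not tell us what an algorithm must do to be adaptive. We give an unconditional answer. Let an algorithm process the inputs in any way, perform any amount of arithmetic of degree $D$ on the labels, and use $k$ further operations of a completely arbitrary kind, each returning an exact real number or taking a branch. On every symmetric convex class in the Gaussian model, its risk is at least a constant times $D^{-7}$ times the linear minimax risk of the class shrunk by $\sqrt{kD}$. On Besov spaces with $p<2$ we determine the optimal rate for every $k$ and every fixed sufficiently large $D$, and up to the factor $D^7$ when $D$ grows. As a consequence, the minimax rate can be reached with $k$ non-polynomial operations exactly when the multiplicative depth is at least of order $\log(n^{d/(2s+d)}/k)$. The proof combines a dimension-free Bernstein inequality for polynomial maps with real parameters and a direct product theorem for their sign patterns.
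\end{abstract}

\section{Introduction}

A central task of the theory of deep learning is to explain why it outperforms classical methods. One influential explanation is adaptivity. \citet{suzuki} proved that least squares over sparse deep ReLU networks attains the minimax rate $n^{-2s/(2s+d)}$ on the Besov space $B^s_{p,q}$ up to logarithmic factors. For $p<2$, every estimator that is linear in the labels is polynomially slower \citep{dj}. Comparison with linear estimators has since become a standard way to exhibit the benefit of feature learning \citep{if,hs,sn}, and it also limits Gaussian process priors \citep{aw,grs}. On the positive side, the question of which training procedures are adaptive, raised at the end of \citet{suzuki}, has been studied by \citet{zw} and \citet{bs}, among others.

The negative side of that question is much less understood. A line search makes an algorithm nonlinear in the labels. So does a normalization layer, a second order correction to a tangent kernel, or an attention layer. The linear lower bound is then silent, although it seems unlikely that any of these can find the many places where a function is rough. We would like a lower bound that applies to algorithms in general, and that measures how much nonlinear computation adaptivity requires.

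Existing results treat one kind of nonlinearity at a time. \citet{tem} studied approximation by a subspace chosen from a finite library, and \citet{rr} showed that several specific hierarchical Gaussian priors are not spatially adaptive. \citet{kr} and \citet{sw} proved lower bounds for a single polynomial of the data under sparse priors. Two obstacles appear once polynomial arithmetic is combined with data-dependent parameters. An exact real parameter can encode the whole sample, so counting bits does not help. Moreover, a polynomial needs to behave well only on the thin set of samples for which it is selected, so the classical polynomial inequalities do not apply. The two resources do interact: a single division can improve the exponent attainable by polynomials (Remark~\ref{rem:interact}).

In this paper we overcome both obstacles. We study {\it $(k,D)$-estimators}, which are polynomials of degree $D$ in the labels and in $k$ arbitrary real statistics, the polynomial itself being chosen from $2^k$ candidates. Our contributions are as follows.
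\begin{itemize}
\item[(i)] We prove a linearization theorem. In the Gaussian model, on every symmetric convex class, a lower bound for linear estimators implies one for all $(k,D)$-estimators, with absolute constants (Theorem~\ref{thm:lin}).
\item[(ii)] For random design regression in Besov spaces, we determine the minimax rate of $(k,D)$-estimators up to the factor $D^7$, with no logarithmic loss (Theorem~\ref{thm:besov} and Table~\ref{tab}). This gives the trade-off between non-polynomial operations and multiplicative depth for minimax optimal algorithms, up to constant factors in the depth (Corollary~\ref{cor:depth}).
\item[(iii)] We obtain corresponding lower bounds for mixed smooth Besov spaces and for the Barron class, where $(k,D)$-estimators with $kD=n^{o(1)}$ suffer from the curse of dimensionality (Theorem~\ref{thm:other}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Squared $L^2$ risk on $B^s_{p,q}([0,1]^d)$ for $p<2$ and $s\ge d/p$. Here $N_n=n^{d/(2s+d)}$, the exponent $\gamma>0$ is defined in \eqref{eq:rho}, and the last two rows assume $D\ge D_0$ and $kD\le N_n$.}
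\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Estimator & Risk divided by $n^{-2s/(2s+d)}$ & Reference\\ \hline
Linear & $\asymp N_n^\gamma$ & \citet{dj}, $d=1$\\ \hline
Deep ReLU least squares & at most poly-log & \citet{suzuki}\\ \hline
$(k,D)$, $D$ fixed & $\asymp (N_n/k)^\gamma$ & This work\\ \hline
$(k,D)$, $D$ arbitrary & $(N_n/kD)^\gamma$, within $O(D^7)$ & This work\\ \hline
\end{tabular}
\end{table}

\section{Set up of function spaces and estimators}

Let $\Omega=[0,1]^d$. We observe
$$
y_i=\ftrue(x_i)+\xi_i\qquad(i=1,\dots,n),
$$
where the $x_i$ are uniform on $\Omega$, $\xi_i\sim N(0,\sigma^2)$, and all are independent. We write $Y=(y_1,\dots,y_n)$. The Besov space is defined through the modulus of smoothness $w_{r,p}$ of order $r=\lfloor s\rfloor+1$, as in \citet{suzuki}:
$$
\|f\|_{B^s_{p,q}}=\|f\|_p+\Big(\int_0^\infty (t^{-s}w_{r,p}(f,t))^q\,\frac{dt}{t}\Big)^{1/q},
$$
with the supremum for $q=\infty$. Our main target class is
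$$
\calF^s_{p,q}=\{f:\ \|f\|_{B^s_{p,q}}\le1,\ \|f\|_\infty\le1\},\qquad 0<p<2,\quad 0<q\le\infty,\quad s\ge d/p .
$$
For a matrix $A$, we write $\sv_i(A)$ for its $i$-th largest singular value (zero beyond the rank), $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm.

\begin{Definition}[$(k,D)$-estimator]
Let $k,D\ge1$ be integers. A $(k,D)$-estimator has the form
$$
\fhat=P_j(u,Y),
$$
where $P_1,\dots,P_{2^k}:\Real^k\times\Real^n\to L^2(\Omega)$ are polynomial maps of total degree at most $D$, and $j\le 2^k$ and $u\in\Real^k$ are arbitrary measurable functions of the data. The coefficients of the $P_j$ may depend on $x_1,\dots,x_n$. All of these objects may also depend on independent auxiliary randomness.
\end{Definition}

There is no restriction on the number or size of the coefficients, or on the size, precision or continuity of $u$. We put
$$
R_n(k,D;\calF)=\inf_{\fhat:\ (k,D)\text{-estimator}}\ \sup_{\ftrue\in\calF}\EE\|\fhat-\ftrue\|_{L^2}^2 .
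$$
The class contains the following procedures.
\begin{itemize}
\item Kernel methods with $k$ bits of tuning ($D=1$), and stacking of $k$ linear estimators with learned real weights ($D=2$).
\item Gradient descent on the squared loss, for a model of any size that is a polynomial of degree $q_0$ in its weights. Examples are higher order Taylor models of networks \citep{bl} and deep ReLU networks with frozen activation patterns. Start from weights independent of the labels and run $T$ steps
$$
w_{t+1}=u_{t,1}w_t+u_{t,2}w_{t-1}-u_{t,3}\nabla\mathrm{Loss}(w_t)
$$
with arbitrary data-dependent scalars. This includes line search, momentum, weight decay, clipping of the gradient norm and early stopping. Each step multiplies the degree by at most $2q_0$, so $k=3T$ and $D=q_0(2q_0)^T$ suffice.
\item In-context learners with $L$ linear attention layers of any width, on bounded features of the inputs, with one normalizing scalar per layer. Each layer is cubic, so $k=L$ and $D=4^L$ suffice.
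\end{itemize}

\paragraph{Relation to computation.}
Consider an algorithm for which all computation on the inputs is free. Starting from the labels, it forms affine combinations and products without limit. It may also make at most $k$ {\it special operations}. A special operation applies any measurable function to everything computed so far, and either returns one real number or takes a two-way branch. A ReLU, a comparison, a division, an exponential and a call to a global optimizer that returns one number each count once. The output is a linear combination of functions of $x$, fixed in advance for each branch, with computed coefficients. The {\it depth} $H$ is the length of the longest chain of multiplications, where labels and results of special operations have depth zero. Every such algorithm is a $(k,2^H)$-estimator.

\section{Linearization analysis}

In this section we work in the Gaussian model
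$$
y=\theta+z,\qquad z\sim N(0,I_N),\qquad\theta\in\Theta\subset\Real^N,
$$
with loss $\|\widehat\theta-\theta\|^2$. After rescaling, this is regression with a fixed design and the empirical loss. We define $(k,D)$-estimators as above, with maps $P_j:\Real^k\times\Real^N\to\Real^N$. Their minimax risk is denoted by $R(k,D;\Theta)$, and that of linear estimators by $\Rlin(\Theta)$. The loss of a $(k,D)$-estimator is at least the oracle loss
$$
\calL(\theta,z)=\min_{j\le2^k}\ \inf_{u\in\Real^k}\|P_j(u,\theta+z)-\theta\|^2 .
$$

\subsection{Lower bound for sums of random atoms}

We take $\theta$ to be a combination of random vectors, called atoms, some of which have coefficient zero. An accurate estimator must follow changes in the atoms that are present, and it must ignore most directions of the noise. Its Jacobian therefore reveals which coefficients vanish. We will show that polynomials of low degree cannot do this for many atoms at once.

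The first step is to pass from accuracy to the Jacobian. The Jacobian of the selected polynomial can be arbitrarily large, but only in a few directions.

\begin{Lemma}[Bernstein inequality with real parameters]\label{lem:bern}
Let $g\sim N(0,I_{N'})$. For $j\le2^k$, let $e_j:\Real^k\times\Real^{N'}\to\Real^N$ and $\Psi_j:\Real^k\times\Real^{N'}\to\Real$ be polynomial, of degrees at most $D$ and $2D$ respectively. Call $(j,u)$ admissible if $u$ is a nondegenerate critical point of $\Psi_j(\cdot,g)$. Fix $R>0$ and an integer $i\ge5k\log(4D)$. With probability at least $0.99$, every admissible pair with $\|e_j(u,g)\|^2\le R$ satisfies
$$
\sv_{2i}\big(\partial_ge_j(u,g)\big)\le42D\sqrt{R/i}.
$$
\end{Lemma}

The proof is in Appendix~\ref{app:bern}. The closest result known to us is the strong anticoncentration inequality of \citet{kane}, which compares the values and gradients of fixed polynomials. Bounding Jacobians through the area formula and B\'ezout's theorem is a classical idea \citep{yc}. What we need here is that the bound survives the choice of $(j,u)$ and is independent of $N$ and $N'$.

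The second step is a direct product theorem. A polynomial of degree $2D$ cannot change sign much more than $D$ times along a line. With many polynomials, however, each one sees all the coordinates and the shared parameters, and their errors could conceivably be made to coincide. The next lemma rules this out.

\begin{Lemma}[Direct product theorem for signs]\label{lem:sign}
Let $\Lambda=7200D$ and $\calT=\{1,\frac32,2,\dots,\Lambda+\frac12\}$. Let $k'\ge1$ and $m\ge270k'\log(2D)$, and let $G_1,\dots,G_m$ be polynomials of degree at most $2D$ on $\Real^m\times\Real^{k'}$. If $\tau$ is uniform on $\calT^m$, then
$$
\PP\Big(\exists w\in\Real^{k'}:\ (-1)^{2\tau_b}G_b(\tau,w)>0\text{ for at least }\tfrac{9m}{10}\text{ indices }b\Big)\le e^{-m/4}.
$$
\end{Lemma}

The proof is in Appendix~\ref{app:sign}. It rests on the component bound of \citet{warren}, in the tradition of lower bounds for algebraic computation \citep{benor,gj}. Combining the two lemmas gives our main technical result.

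\begin{Proposition}[Sums of random atoms are hard]\label{prop:core}
There are absolute constants $c,C_0>0$ with the following property. For all $k,D\ge1$ there exist an integer $K$ with $kD\le K\le C_0kD\log^2(2D)$ and a random vector $t\in\Real^K$ with $\EE t_l^2\le1$ for all $l$, for which the following holds.

Let $v_1,\dots,v_K\in\Real^N$ be independent random vectors, independent of $(t,z)$. Suppose that a symmetric matrix $B$ with $\|B\|\le1$ and a number $a>0$ satisfy
\begin{equation}\label{eq:atoms}
\|Bv_l\|=a\ \text{ a.s.},\qquad\sum_{l=1}^K\EE[(Bv_l)(Bv_l)^\top]\preceq I,\qquad a^2\ge C_0\log(2D).
\end{equation}
Put $\theta=\sum_lt_lv_l$. Then, for all polynomial maps $P_1,\dots,P_{2^k}$ of degree at most $D$,
$$
\PP\big(\calL(\theta,z)\ge c\,ka^2/D^5\big)\ge0.9 .
$$
\end{Proposition}

The proof is in Appendix~\ref{app:core}. Since the bound concerns $\calL$, it holds even if $j$ and $u$ are supplied by an oracle that knows both the signal and the noise.

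\subsection{Linearization for convex classes}

Every symmetric convex set contains a system of atoms as in \eqref{eq:atoms}, with $a$ large unless the set is easy for linear estimators. This yields the following theorem.

\begin{Theorem}[Linearization]\label{thm:lin}
There is an absolute constant $C$ such that, for all $N,k,D\ge1$ and every compact convex $\Theta=-\Theta\subset\Real^N$,
$$
\Rlin\big(\Theta/\sqrt{kD}\big)\le CD^7\,R(k,D;\Theta).
$$
In particular, $\Rlin(\Theta)\le CkD^8\,R(k,D;\Theta)$.
\end{Theorem}

The proof is in Appendix~\ref{app:lin}. The second statement follows from the first because $\Rlin(\lambda\Theta)\le\lambda^2\Rlin(\Theta)$ for $\lambda\ge1$. In contrast with the quadratic hull theory of \citet{dlm}, no coordinate structure is assumed. Thus, in this model, every polynomial gap between linear and optimal estimation on a symmetric convex class persists for all algorithms with $n^{o(1)}$ special operations and depth $o(\log n)$.

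\section{Estimation error analysis}

We now return to regression with random design. In this section, constants depend only on $(s,p,q,d,\sigma)$, and $n$ is larger than such a constant.

\subsection{Estimation error in Besov spaces}

Put $\nu=2/p-1$ and $N_n=n^{d/(2s+d)}$, and define
\begin{equation}\label{eq:rho}
\rho_n(\kappa)=n^{-\frac{2s}{2s+d}}\max\Big\{1,\frac{N_n}{\kappa}\Big\}^{\gamma},\qquad\gamma=\frac{\nu d}{2s+d-\nu d}.
\end{equation}
At $\kappa=1$ this is the linear rate $n^{-(2s-\nu d)/(2s+d-\nu d)}$. For $\kappa\ge N_n$ it is the minimax rate.

\begin{Theorem}[Rate of $(k,D)$-estimators]\label{thm:besov}
Let $0<p<2$, $0<q\le\infty$ and $s\ge d/p$. There is a constant $D_0$ such that, for all $k\ge1$ and $D\ge D_0$,
$$
D^{-7}\rho_n(kD)\ \lesssim\ R_n(k,D;\calF^s_{p,q})\ \lesssim\ \rho_n(kD).
$$
The lower bound holds for all $D\ge1$. The upper bound is attained by an estimator that uses at most $k$ divisions and no other special operation.
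\end{Theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. The estimator shrinks wavelet coefficients by ratios of elementary symmetric polynomials. These ratios are the inclusion probabilities of volume sampling \citep{drvw,gs}, and they allow one division to select about $D$ large coefficients.

For fixed $D\ge D_0$, the rate is exactly $\rho_n(k)$. For growing $D$, we obtain the following trade-off.

\begin{Corollary}[Cost of the minimax rate]\label{cor:depth}
Let $1\le k\le N_n$. An algorithm with $k$ special operations and depth $H$, whose risk on $\calF^s_{p,q}$ is at most $An^{-2s/(2s+d)}$, satisfies
$$
H\ge\frac{\gamma}{\gamma+7}\log_2\frac{N_n}{k}-\frac{\log_2A}{\gamma+7}-O(1).
$$
Conversely, risk $O(n^{-2s/(2s+d)})$ is attained with $k$ divisions and $H\le\log_2(N_n/k)+O(1)$.
\end{Corollary}

\begin{proof}
The lower bound with $D=2^H$ gives $A\gtrsim2^{-7H}(N_n/(k2^H))^\gamma$. For the converse, take $D=\max\{D_0,\lceil N_n/k\rceil\}$. Every monomial of degree at most $D$ can be computed in depth $\lceil\log_2D\rceil$.
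\end{proof}

The network of \citet{suzuki} has $N_n$ nonzero parameters up to a logarithmic factor. Corollary~\ref{cor:depth} shows that any algorithm of bounded depth that matches its accuracy must apply a non-polynomial operation to label-dependent quantities about that many times. Width cannot replace these operations, and neither can numerical precision. Theorem~\ref{thm:besov} also shows that the gradient methods of Section~2, with $q_0$ fixed, need $T\gtrsim\log n$ steps to improve on the linear rate by any fixed power of $n$. The attention models need $L\gtrsim\log n$ layers.

\begin{Remark}[The two resources interact]\label{rem:interact}
A single polynomial $P(Y)$ of degree $D$, with no parameter $u$, gains at most $D^2+1$ over linear estimators. To see this, let $R$ be its maximal risk, and let $A=\EE_\xi\nabla P(\xi)$ with the inputs held fixed. Gaussian integration by parts and Bessel's inequality show that the variance of $AY$ is at most the risk of $P$ at zero. The bias of $AY$ at $f$ is the derivative at $t=0$ of
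$$
t\mapsto\EE_\xi P\big((tf(x_i)+\xi_i)_i\big)-tf .
$$
This Hilbert space valued polynomial has mean square norm at most $R$ on $[-1,1]$. By Bernstein's inequality, the squared bias is at most $D^2R$.

By Theorem~\ref{thm:besov}, one real parameter at bounded degree gains only a constant. Yet one real parameter together with degree $D\le N_n$ gains $D^\gamma$. For $s=d/p$ we have $\gamma=1/p-1/2$, which can be arbitrarily large. Hence the joint gain is not bounded by the product of the separate gains.
\end{Remark}

\subsection{Estimation error in mixed smooth Besov spaces and the Barron class}

The lower bound applies to the two other classes discussed by \citet{suzuki}. Let $\mathcal M^s_{p,q}$ be the set of functions bounded by one in the unit ball of the mixed smooth Besov space defined there. Let $\mathcal B$ be the Barron class, consisting of the restrictions to $\Omega$ of functions whose Fourier transform $\tilde f$ satisfies $\int(1+\|\omega\|)|\tilde f(\omega)|\,d\omega\le1$.

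\begin{Theorem}\label{thm:other}
Let $k,D\ge1$.
\begin{itemize}
\item[(i)] If $0<p<2$ and $s\ge1/p$, then $R_n(k,D;\mathcal M^s_{p,q})\gtrsim D^{-7}\rho^{(1)}_n(kD)$, where $\rho_n^{(1)}$ is \eqref{eq:rho} with $d=1$.
\item[(ii)] If $kD\le n$, then $R_n(k,D;\mathcal B)\gtrsim D^{-7}(kD)^{-\frac{d}{d+2}}\,n^{-\frac{2}{d+2}}$.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. Up to logarithms, neural networks attain $n^{-2s/(2s+1)}$ on the first class \citep{suzuki} and $n^{-1/2}$ on the second \citep{barron}. When $kD=n^{o(1)}$, the bound in (ii) is $n^{-2/(d+2)-o(1)}$, so these estimators do not escape the curse of dimensionality.

\section{Conclusion}

We studied how much nonlinear computation on the labels is needed for the adaptivity shown by deep ReLU networks. Polynomial arithmetic of low degree, even with a few arbitrary real-valued operations, obeys the lower bounds for linear estimators on every symmetric convex class in the Gaussian model. On Besov spaces we found the optimal rate as a function of the number of such operations, and the order of the depth needed to compensate for having fewer.

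The factor $D^7$ comes from our proof, and we do not claim that it is optimal. The exact exponent when $D$ is a power of $n$ remains open. Our bounds place no restriction on long training runs, or on runs in which very many ReLU units respond to the labels.

\begin{thebibliography}{99}\small
\bibitem[Agapiou and Wang(2021)]{aw} S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. arXiv:2112.05679, 2021.
\bibitem[Alpert(1993)]{alpert} B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.
\bibitem[Bai and Lee(2020)]{bl} Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. \emph{ICLR}, 2020.
\bibitem[Banerjee and Sarkar(2026)]{bs} B. Banerjee and S. Sarkar. Training neural networks to be locally adaptive. arXiv:2611.22198, 2026.
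\bibitem[Barron(1994)]{barron} A. R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning}, 14, 1994.
\bibitem[Ben-Or(1983)]{benor} M. Ben-Or. Lower bounds for algebraic computation trees. \emph{STOC}, 1983.
\bibitem[Deshpande et al.(2006)]{drvw} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.
\bibitem[DeVore and Popov(1988)]{dp} R. DeVore and V. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 305, 1988.
\bibitem[Donoho and Johnstone(1998)]{dj} D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26, 1998.
\bibitem[Donoho et al.(1990)]{dlm} D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Giordano et al.(2022)]{grs} M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764, 2022.
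\bibitem[Goldberg and Jerrum(1995)]{gj} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[Guruswami and Sinop(2012)]{gs} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem[Halko et al.(2011)]{hmt} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem[Hayakawa and Suzuki(2020)]{hs} S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. \emph{Neural Networks}, 123, 2020.
\bibitem[Imaizumi and Fukumizu(2019)]{if} M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively. \emph{AISTATS}, 2019.
\bibitem[Kane(2017)]{kane} D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Ann. Probab.}, 45, 2017.
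\bibitem[Kiefer and Wolfowitz(1960)]{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.
\bibitem[Koehler and Risteski(2018)]{kr} F. Koehler and A. Risteski. Representational power of ReLU networks and polynomial kernels: beyond worst-case analysis. arXiv:1805.11405, 2018.
\bibitem[Ro\v{c}kov\'a and Rousseau(2021)]{rr} V. Ro\v{c}kov\'a and J. Rousseau. Ideal Bayesian spatial adaptation. arXiv:2105.12793, 2021.
\bibitem[Schramm and Wein(2022)]{sw} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Suzuki(2019)]{suzuki} T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. \emph{ICLR}, 2019. arXiv:1810.08033.
\bibitem[Suzuki and Nitanda(2021)]{sn} T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. \emph{NeurIPS}, 2021.
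\bibitem[Temlyakov(1998)]{tem} V. Temlyakov. Nonlinear Kolmogorov widths. \emph{Math. Notes}, 63, 1998.
\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Warren(1968)]{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem[Yomdin and Comte(2004)]{yc} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem[Zhang and Wang(2023)]{zw} K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:bern}}\label{app:bern}

At an admissible pair, the implicit function theorem makes $u$ a smooth function of $g$ locally. The total derivative of $e_j$ along this function is
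$$
\dot e_j=\partial_ge_j-\partial_ue_j\,(\partial_u^2\Psi_j)^{-1}\partial_g\partial_u\Psi_j .
$$
It differs from $\partial_ge_j$ by a matrix of rank at most $k\le i$, so $\sv_i(\dot e_j)\ge\sv_{2i}(\partial_ge_j)$.

Put $\vartheta=42D\sqrt{R/i}$, and let $\mathcal E$ be the semialgebraic set of $g$ for which the assertion fails. Let $\Gamma\in\Real^{i\times N}$ and $W\in\Real^{N'\times i}$ be standard Gaussian matrices, independent of each other and of $g$. Define
$$
S(g,\Gamma,W)=\sum_{(j,u)\text{ admissible}}|\det(\Gamma\dot e_jW)|\exp\Big(-\frac{\|\Gamma e_j\|^2}{2R}\Big).
$$
We bound $\EE S$ from both sides.

\paragraph{Lower bound.}
Let $\mu_i$ be the mean absolute determinant of an $i\times i$ standard Gaussian matrix. It is the product of the means of chi variables with $l=1,\dots,i$ degrees of freedom, and these means are at least $\sqrt{l/2}$. Hence $\mu_i^2\ge(i/2e)^i$.

Fix $g\in\mathcal E$ and a pair that violates the assertion. Then $\dot e_j\dot e_j^\top\succeq\vartheta^2UU^\top$ for some $U\in\Real^{N\times i}$ with orthonormal columns. Therefore
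$$
\EE_W|\det(\Gamma\dot e_jW)|=\mu_i\det(\Gamma\dot e_j\dot e_j^\top\Gamma^\top)^{1/2}\ge\mu_i\vartheta^i|\det(\Gamma U)| .
$$
The exponential weight turns the law of each row of $\Gamma$ into $(1+\|e_j\|^2/R)^{-1/2}\ge2^{-1/2}$ times a centered Gaussian law with covariance $(I+e_je_j^\top/R)^{-1}\succeq I/2$. So the weighted mean of $|\det(\Gamma U)|$ is at least $2^{-i}\mu_i$. We obtain
\begin{equation}\label{eq:Slow}
\EE S\ge\PP(\mathcal E)\,(\vartheta i/4e)^i .
\end{equation}

\paragraph{Upper bound.}
Let $Z\in\Real^{N'\times(i+1)}$ be standard Gaussian and independent of $\Gamma$. For a point $\omega$ of the unit sphere $\mathbb S^i$, let $F_\omega$ be an orthonormal frame of $\omega^\perp$. The pair $(Z\omega,ZF_\omega)$ has the law of $(g,W)$. Hence
$$
|\mathbb S^i|\,\EE S=\EE\int_{\mathbb S^i}S(Z\omega,\Gamma,ZF_\omega)\,d\omega .
$$
Fix $Z$, $\Gamma$ and $j$. The pairs $(u,\omega)$ for which $(j,u)$ is admissible at $Z\omega$ form a manifold that is locally a graph over $\mathbb S^i$. On each such graph, $|\det(\Gamma\dot e_jZF_\omega)|$ is the Jacobian of the map $\omega\mapsto\Gamma e_j(u(\omega),Z\omega)\in\Real^i$. A preimage of $w\in\Real^i$ at which this Jacobian is nonzero is a nondegenerate solution of
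$$
\partial_u\Psi_j(u,Z\omega)=0,\qquad\|\omega\|^2=1,\qquad\Gamma e_j(u,Z\omega)=w .
$$
This system has $k+1+i$ equations and as many unknowns. By B\'ezout's theorem it has at most $2(2D)^kD^i$ nondegenerate solutions. The area formula, summed over $j$, now gives
$$
|\mathbb S^i|\,\EE S\le2(4D)^kD^i\int_{\Real^i}e^{-\|w\|^2/2R}\,dw=2(4D)^kD^i(2\pi R)^{i/2}.
$$
The area $|\mathbb S^i|$ is at least the volume of the unit ball of $\Real^i$, and hence at least $(2/\sqrt i)^i$. Together with \eqref{eq:Slow}, this yields
$$
\PP(\mathcal E)\le2(4D)^k\Big(\frac{2e\sqrt{2\pi}\,D\sqrt{R/i}}{\vartheta}\Big)^i\le2(4D)^ke^{-i}\le2(4D)^{-4k}<0.01 .\qquad\square
$$

\section{Proof of Lemma \ref{lem:sign}}\label{app:sign}

Let $X\subset\calT^m$ be the set in question, and choose a witness $w$ for each $\tau\in X$. By adding small constants to the $G_b$, we may assume that none of them vanishes at any of these finitely many points $(\tau,w)$, while the required strict inequalities still hold. Put $Z=\{\prod_bG_b\ne0\}$, and write $b_0$ for the number of connected components.

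The hyperplanes $\tau_b=i+\frac34$, for $b\le m$ and $1\le i<\Lambda$, cut $\Real^m\times\Real^{k'}$ into $\Lambda^m$ boxes. Let $Z'$ be $Z$ with these hyperplanes removed. A component of $Z'$ determines a box and the signs of all the $G_b$. Within a box, a point of $\calT^m$ is determined by the signs $(-1)^{2\tau_b}$. For $\tau\in X$, the two sign vectors differ in at most $m/10$ places. The entropy bound for a Hamming ball therefore gives
\begin{equation}\label{eq:ham}
|X|\le e^{0.326m}\,b_0(Z').
\end{equation}

For an open semialgebraic set $O$ and a hyperplane $F$, we have
$$
b_0(O\setminus F)\le b_0(O)+b_0(O\cap F).
$$
Indeed, each component of $O\cap F$ touches exactly one component of $O\setminus F$ on each side, so restoring it lowers the count by at most one. By induction, $b_0(Z')$ is at most the sum of $b_0(Z\cap F)$ over all nonempty intersections $F$ of our hyperplanes, including the whole space. At most $\binom mi\Lambda^{m-i}$ of these have dimension $i+k'$.

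\citet[Theorem 2]{warren} proved that the complement of the zero sets of $m$ polynomials of degree at most $\Delta$ in $\Real^\ell$ has at most $2(2\Delta)^\ell\sum_{l\le\ell}2^l\binom ml$ components. For $\Delta=2D$, this is at most
$$
2(4D)^\ell\,60^\ell\sum_l30^{-l}\binom ml\le2(240D)^\ell e^{m/30}.
$$
Consequently
$$
b_0(Z')\le2(240D)^{k'}e^{m/30}(\Lambda+240D)^m\le e^{m/10}\Lambda^m ,
$$
because $2(240D)^{k'}\le(2D)^{9k'}\le e^{m/30}$ and $240D=\Lambda/30$. Now \eqref{eq:ham} gives $|X|/(2\Lambda)^m\le e^{(0.426-\log2)m}\le e^{-m/4}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:core}}\label{app:core}

\paragraph{The prior.}
Put
$$
r=\lceil5k\log(4D)\rceil,\quad m_0=\lceil41r\log(2D)\rceil,\quad m=20m_0,\quad\Lambda=7200D,\quad K=m\Lambda .
$$
Index the atoms by $l=(b,i)$ with $b\le m$ and $i\le\Lambda$. Let $\tau$ be uniform on $\calT^m$, let $\zeta\sim N(0,I_K)$ be independent of it, and define
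$$
t_{b,i}=\zeta_{b,i}\,(\tau_b-i)/\Lambda .
$$
Call $(b,i)$ {\it absent} if $\tau_b=i$, and {\it present} otherwise. Block $b$ has one absent atom if $\tau_b$ is an integer, and none otherwise.

Let $R=c_1ra^2/D^5$, where $c_1$ is a small absolute constant. Since $r\ge k$, it suffices to show that $\PP(\calL\le R/2)\le0.1$.

\paragraph{Step 1: choice of the parameters.}
Let $\omega\sim N(0,I_k)$ be independent of everything else. For $\varepsilon>0$, put
$$
e_j=P_j(u,\theta+z)-\theta,\qquad\Psi_j=\|e_j\|^2+\varepsilon\|u-\omega\|^2 .
$$
The critical points of $\Psi_j$ in $u$ are the preimages of $\omega$ under $u\mapsto u+\partial_u\|e_j\|^2/(2\varepsilon)$. By Sard's theorem they are almost surely all nondegenerate, and hence finite in number.

Let $(j,u)$ be the lexicographically first minimizer of $\Psi_j(u)$. It is a function of $(\theta,z,\omega)$ only. The minimum decreases to $\calL$ as $\varepsilon\downarrow0$. We can therefore fix $\varepsilon$ so that
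$$
\PP(\calL\le R/2,\ \|e_j\|^2>R)\le0.01 .
$$
From now on we work on the event $\|e_j\|^2\le R$ and discard further events of small probability.

Let $J=\partial_yP_j(u,\theta+z)$ and $M_l=(I-J)v_l$. Write $M_{\rm pre}$ and $M_{\rm abs}$ for the matrices whose columns are the $M_l$ with $l$ present and absent, respectively.

\paragraph{Step 2: the present columns are small up to low rank.}
Condition on $\tau$, $\omega$ and the atoms. Then $\theta$ is linear in $\zeta$, so Lemma~\ref{lem:bern} applies with $g=(\zeta,z)$. We have
$$
\partial_ze_j=J,\qquad\partial_{\zeta_{b,i}}e_j=-\frac{\tau_b-i}{\Lambda}M_{b,i},
$$
and $|\tau_b-i|\ge\frac12$ for present atoms. Apply the lemma with the two values $r$ and $r_1=r+\lceil(84D)^2R\rceil$. Outside an event of probability $0.02$,
\begin{equation}\label{eq:pre}
\sv_{2r}(M_{\rm pre})\le84\Lambda D\sqrt{R/r},\qquad\sv_{2r_1}(J)\le\tfrac12 .
\end{equation}

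\paragraph{Step 3: the absent columns are large and nearly independent.}
By \eqref{eq:pre}, we can write $J=J_1+J_2$ with $\mathrm{rank}\,J_1<2r_1$ and $\|J_2\|\le\frac12$. Let $L$ be the range of $(I-J_2)^{-1}J_1$, and let $\Pi$ be the orthogonal projection onto $BL$. If $\sv_{2r_1}(J)>\frac12$, put $\Pi=0$. For every vector $w$,
$$
(I-J)w=(I-J_2)\big(w-(I-J_2)^{-1}J_1w\big).
$$
Since $\|B\|\le1$, it follows that
\begin{equation}\label{eq:dist}
\|(I-J)w\|\ge\tfrac12\,\mathrm{dist}(w,L)\ge\tfrac12\|(I-\Pi)Bw\| .
\end{equation}

Let $V$ have the columns $Bv_l$ with $l$ absent, and put $\Sigma_l=\EE[(Bv_l)(Bv_l)^\top]$. Given $\tau$, the absent atoms are independent of $(\theta,z,\omega)$, and hence of $\Pi$. Write $V^\top V=a^2I+O$, where $O$ has zero diagonal. By \eqref{eq:atoms}, with sums over absent indices,
$$
\EE[\|\Pi V\|_F^2\mid\tau,\Pi]=\sum_l\tr(\Pi\Sigma_l)\le2r_1,\qquad
\EE[\|O\|_F^2\mid\tau]=\sum_{l\ne l'}\tr(\Sigma_l\Sigma_{l'})\le ma^2 .
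$$
Outside an event of probability $0.02$, we thus have $\|\Pi V\|_F^2\le200r_1$ and $\|O\|_F^2\le100ma^2$. Then $V^\top\Pi V$ has at most $800r_1/a^2$ eigenvalues above $a^2/4$, and $O$ has at most $400m/a^2$ eigenvalues below $-a^2/2$.

These two counts sum to at most $r$ if $C_0$ is large and $c_1$ is small, because $m\lesssim r\log(2D)$ and $D^2R\le c_1ra^2$. By \eqref{eq:dist},
$$
M_{\rm abs}^\top M_{\rm abs}\succeq\tfrac14\big(a^2I+O-V^\top\Pi V\big).
$$
Hence
\begin{equation}\label{eq:abs}
M_{\rm abs}^\top M_{\rm abs}\text{ has at most }r\text{ eigenvalues below }a^2/16 .
\end{equation}

\paragraph{Step 4: one covector separates the two kinds of columns.}
Let $\Phi\in\Real^{N\times2r}$ be standard Gaussian and independent of everything else. By \eqref{eq:pre}, we have $M_{\rm pre}=M'+M''$ with $\mathrm{rank}\,M'<2r$ and $\|M''\|\le84\Lambda D\sqrt{R/r}$. Choose a unit vector $w\in\Real^{2r}$ with $M'^\top\Phi w=0$, and put $\phi=\Phi w$. Let $\eta=4^{-40}/(8e)$.

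The matrix $M''$ has rank at most $K$, so $\EE_\Phi\|M''^\top\Phi\|\le\|M''\|(\sqrt K+\sqrt{2r})\le2\sqrt K\|M''\|$. Outside an event of probability $0.01$,
\begin{equation}\label{eq:small}
\sum_{l\text{ present}}\langle\phi,M_l\rangle^2\le200^2K\,(84\Lambda D)^2\frac Rr\le m_0\eta^2a^2 .
\end{equation}
The last inequality holds for small $c_1$, since $K=20m_0\Lambda$ and $\Lambda^3D^2R/r=7200^3c_1a^2$.

Next, let $A$ be any set of $m_0$ absent indices. By \eqref{eq:abs} and interlacing, the corresponding submatrix satisfies $M_AM_A^\top\succeq(a^2/16)U_AU_A^\top$, where $U_A$ has $m_0-r$ orthonormal columns. The matrix $U_A^\top\Phi$ is standard Gaussian of size $(m_0-r)\times2r$.

For a standard Gaussian matrix of size $n_1\times n_2$ with $n_1\ge n_2\ge2$, the smallest singular value is at most $x$ with probability at most
$$
\Big(\frac{ex\sqrt{n_1}}{n_1-n_2+1}\Big)^{n_1-n_2+1}
$$
\citep[Proposition A.3]{hmt}. Since $m_0\ge6r$, this gives
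$$
\PP_\Phi\big(\sv_{2r}(U_A^\top\Phi)\le4\eta\sqrt{m_0}\big)\le(8e\eta)^{m_0/2}=4^{-m}.
$$
There are at most $2^m$ sets $A$. Outside an event of probability $2^{-m}\le0.01$, we therefore have $\|M_A^\top\phi\|>\eta a\sqrt{m_0}$ for all of them. Consequently
\begin{equation}\label{eq:large}
|\langle\phi,M_l\rangle|\le\eta a\text{ for fewer than }m_0\text{ absent indices }l .
\end{equation}

\paragraph{Step 5: counting signs.}
For fixed $\zeta$, $z$, $\Phi$, atoms and $j$, consider
$$
G^{(j)}_b(\tau,u,w)=\sum_{i=1}^\Lambda\big\langle\Phi w,\ (I-\partial_yP_j(u,\theta(\tau)+z))v_{b,i}\big\rangle^2-\eta^2a^2 .
$$
Since $\theta(\tau)$ is affine in $\tau$, this is a polynomial of degree at most $2D$ on $\Real^m\times\Real^{k+2r}$.

Evaluate it at the $(j,u,w)$ chosen above. By \eqref{eq:large}, it is positive for all but at most $m_0$ of the blocks with integer $\tau_b$. By \eqref{eq:small}, it is negative for all but at most $m_0$ of the other blocks. As $2m_0=m/10$, the event of Lemma~\ref{lem:sign} occurs for some $j$.

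The vector $\tau$ is independent of these polynomials, and $m\ge820r\log(2D)\ge270(k+2r)\log(2D)$. So this event has probability at most $2^ke^{-m/4}\le0.01$. Adding the discarded probabilities gives $\PP(\calL\le R/2)\le0.08$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

We use one classical fact. If $\Theta$ contains a Euclidean ball of dimension $\ell$ and radius $\varrho$, then every estimator, randomized or not, satisfies
\begin{equation}\label{eq:ball}
\sup_{\theta\in\Theta}\EE\|\widehat\theta-\theta\|^2\gtrsim\min\{\ell,\varrho^2\}.
\end{equation}
This follows from the risk of the inscribed cube \citep{dlm}.

Take $K$ from Proposition~\ref{prop:core}, and put $\Theta_0=\Theta/(4K)$. Following the idea of optimal design \citep{kw}, choose a probability measure $\mu$ on $\Theta_0$ that maximizes $\log\det(I+K\Sigma)$, where $\Sigma=\int vv^\top d\mu$. Put
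$$
B=(I+K\Sigma)^{-1/2},\qquad a^2=\int\|Bv\|^2d\mu .
$$
Differentiating toward a point mass shows that $\|Bv\|\le a$ for every $v\in\Theta_0$. Equality then holds $\mu$-almost surely. Moreover, $KB\Sigma B=I-B^2\preceq I$. We may assume $a>0$, since otherwise $\Theta=\{0\}$.

The linear estimator $(I-B^2)y$ has variance at most $\tr(I-B^2)=Ka^2$. Its squared bias on $\sqrt K\Theta_0$ is also at most $Ka^2$. Rescaling by the factor $4\sqrt{K/(kD)}\ge1$ gives
\begin{equation}\label{eq:wiener}
\Rlin\big(\Theta/\sqrt{kD}\big)\le\frac{32K}{kD}\,Ka^2\lesssim\log^2(2D)\,Ka^2 .
\end{equation}

(a) Suppose that $a^2\ge C_0\log(2D)$. Apply Proposition~\ref{prop:core} with atoms drawn from $\mu$. With probability at least $3/4$ we have $\sum_l|t_l|\le4K$, and then $\theta\in\Theta$ by convexity and symmetry. Hence
$$
R(k,D;\Theta)\gtrsim\frac{ka^2}{D^5}\gtrsim\frac{Ka^2}{D^6\log^2(2D)} .
$$

(b) Suppose that $a^2<C_0\log(2D)$. Draw $\ell=\lceil K\min\{1,a^2\}/8\rceil$ atoms from $\mu$, and let $V$ be the matrix with these columns. Then $V^\top B^2V=a^2I+O$, where
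$$
\EE\|O\|_F^2\le\ell(\ell-1)a^2/K\le\ell a^4/8 .
$$
For some realization, $O$ therefore has at most $\ell/2$ eigenvalues below $-a^2/2$. Then $V$ has at least $\ell/2$ singular values that are at least $a/\sqrt2$.

The set $\Theta$ contains $4KVw$ whenever $\|w\|\le\ell^{-1/2}$. Thus it contains a ball of dimension at least $\ell/2$ and squared radius $8K^2a^2/\ell\ge Ka^2$. By \eqref{eq:ball},
$$
R(k,D;\Theta)\gtrsim K\min\{1,a^2\}\gtrsim Ka^2/\log(2D).
$$

In both cases, \eqref{eq:wiener} and $\log^4(2D)\lesssim D$ give the assertion. \hfill$\square$

\section{Proofs of the lower bounds in Theorems \ref{thm:besov} and \ref{thm:other}}\label{app:lower}

\begin{Lemma}[Reduction to an $\ell_p$ ball]\label{lem:red}
Let $\psi_1,\dots,\psi_N$ be orthonormal in $L^2(\Omega)$. Suppose that the matrix $Q=(\psi_\lambda(x_i))_{i,\lambda}$ satisfies $\|Q\|^2\le C_1n$ with probability at least $1/2$. If $0<p<2$ and $\calF\supset\{\sum_\lambda\beta_\lambda\psi_\lambda:\|\beta\|_p\le\varrho\}$, then
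$$
R_n(k,D;\calF)\gtrsim D^{-7}\min\big\{N/n,\ \varrho^2\min\{kD,N\}^{-\nu}\big\},
$$
with a constant depending only on $p$, $\sigma$ and $C_1$.
\end{Lemma}

\begin{proof}
Put $\varsigma=\sigma/\sqrt{C_1n}$ and $\beta=\varsigma\theta$. On the event $\|Q\|^2\le C_1n$, write the noise as $\varsigma Qz+\xi'$, where $z\sim N(0,I_N)$ and $\xi'\sim N(0,\sigma^2I-\varsigma^2QQ^\top)$ are independent given the inputs. Then
$$
Y=\varsigma Q(\theta+z)+\xi' .
$$
Given the inputs and $\xi'$, the vector $\widehat\theta=\varsigma^{-1}(\langle\fhat,\psi_\lambda\rangle)_\lambda$ is a $(k,D)$-estimator in the Gaussian model. Bessel's inequality gives $\|\fhat-\ftrue\|^2_{L^2}\ge\varsigma^2\|\widehat\theta-\theta\|^2$.

Let $\Theta$ be the $\ell_p$ ball of radius $\varrho_1=\varrho/\varsigma$, and put $\ell=\min\{kD,N\}$ and $E=\min\{N,\varrho_1^2\ell^{-\nu}\}$. It remains to show that $R(k,D;\Theta)\gtrsim D^{-7}E$.

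The set $\Theta$ contains a Euclidean ball of dimension $\ell$ and squared radius $\varrho_1^2\ell^{-\nu}$. By \eqref{eq:ball},
\begin{equation}\label{eq:easy}
R(k,D;\Theta)\gtrsim\min\{\ell,E\}.
\end{equation}
This settles the case $kD\ge N$. Assume now that $\ell=kD$, and put
$$
a^2=\min\{\lfloor N/K\rfloor,\ \varrho_1^2(4K)^{-2/p}\}.
$$
Since $(K/\ell)^{2/p}\lesssim D$, we have $k(a^2+1)\gtrsim E/D^2$. If $a^2<C_0\log(2D)$, then $E\lesssim\ell D^2$, and \eqref{eq:easy} suffices.

Otherwise, take $K$ disjoint sets of $\lfloor N/K\rfloor$ coordinates. Let $v_l$ be $a$ times a uniformly chosen coordinate vector from the $l$-th set. Then \eqref{eq:atoms} holds with $B=I$. With probability at least $3/4$, we have $\|\theta\|_p^p=a^p\sum_l|t_l|^p\le4Ka^p\le\varrho_1^p$. Proposition~\ref{prop:core} gives $R(k,D;\Theta)\gtrsim ka^2/D^5\gtrsim E/D^7$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:besov}]
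Put $s'=s-\nu d/2$, so that $s'\ge d/2$. For $1\le\kappa\le N_n$, the number $N(\kappa)=n\rho_n(\kappa)$ satisfies
\begin{equation}\label{eq:balance}
N(\kappa)/n=N(\kappa)^{-2s'/d}\kappa^{-\nu},\qquad\kappa\le N(\kappa)\le\sqrt n .
\end{equation}
Let $\kappa=\min\{kD,N_n\}$, $J=\lceil N(\kappa)^{1/d}\rceil$ and $N=J^d$. Then $\min\{kD,N\}\asymp\kappa$.

Fix a smooth function $\psi$ with compact support in $(0,1)^d$ and $\|\psi\|_2=1$. Put $\psi_\lambda(x)=\sqrt N\psi(Jx-\lambda)$ for $\lambda\in\{0,\dots,J-1\}^d$. For $f=\sum_\lambda\beta_\lambda\psi_\lambda$, the disjoint supports give
$$
w_{r,p}(f,t)\lesssim\min\{1,(Jt)^r\}N^{1/2-1/p}\|\beta\|_p .
$$
Hence $\|f\|_{B^s_{p,q}}+\|f\|_\infty\lesssim N^{s'/d}\|\beta\|_p$, and we may take $\varrho\asymp N^{-s'/d}$.

The matrix $Q^\top Q$ is diagonal. With probability at least $1-Ne^{-n/(3N)}\ge1/2$, each of the $N$ cells contains at most $2n/N$ inputs, and then $\|Q\|^2\le2\|\psi\|_\infty^2n$. Lemma~\ref{lem:red} and \eqref{eq:balance} give the assertion.
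\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
(i) For a function of the first coordinate alone, every mixed difference involving another coordinate vanishes. Its mixed norm is therefore bounded by a constant times its univariate Besov norm. Apply the preceding proof with $d=1$ to bumps in the first coordinate.

(ii) Take $\psi_\lambda(x)=\sqrt2\cos(2\pi\langle\lambda,x\rangle)$ for $\lambda\in\{1,\dots,J\}^d$, where $J=\lceil(n/(kD))^{1/(d+2)}\rceil$ and $N=J^d$. Multiplying by a fixed smooth cutoff equal to one on $\Omega$ shows that $\mathcal B$ contains the $\ell_1$ ball of coefficients with radius $\varrho\asymp1/J$. Since $\sum_\lambda\psi_\lambda(x)^2\le2N$, the matrix Chernoff bound \citep[Theorem 1.1]{tropp} gives
$$
\PP(\|Q\|^2\ge2n)\le N(e/4)^{n/(2N)}\le1/2
$$
for large $n$. Apply Lemma~\ref{lem:red} with $p=1$.
\end{proof}

\section{Proof of the upper bound in Theorem \ref{thm:besov}}\label{app:upper}

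\paragraph{Wavelet coefficients.}
Fix an integer $m>s+1$. Let $V_j$ consist of the functions that are polynomials of degree at most $m$ in each variable on every dyadic cube of side $2^{-j}$. Take orthonormal bases $(\psi_\lambda)$ of $V_0$ and of the spaces $V_j\ominus V_{j-1}$, as in \citet{alpert}. Level $j\ge1$ has $O(2^{jd})$ elements. Each is supported on one cube of side $2^{1-j}$ and is bounded by $O(2^{jd/2})$.

For $\ftrue\in\calF^s_{p,q}$, the coefficients $\beta_\lambda=\langle\ftrue,\psi_\lambda\rangle$ satisfy
\begin{equation}\label{eq:coef}
\Big(\sum_{\lambda\text{ in level }j}|\beta_\lambda|^p\Big)^{1/p}\lesssim2^{-js'}.
\end{equation}
To see this, use the expansion $\ftrue=\sum_{l\ge0}f_l$ of \citet{dp}; see also \citet[Appendix B]{suzuki}. Here $f_l\in V_l$ is a combination of cardinal B-splines of scale $2^{-l}$, whose coefficients have $\ell_p$ norm $O(2^{-l(s-d/p)})$. The series converges in $L^2$ because $s'>0$.

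The terms with $l<j$ do not contribute to level $j$. For $l\ge j$, each B-spline meets $O(1)$ cubes $I$ of side $2^{1-j}$. Since $p\le2$, it follows that $(\sum_I\|f_l\|_{L^2(I)}^p)^{1/p}\lesssim2^{-ls'}$. Summing over $l\ge j$ proves \eqref{eq:coef}.

Let $\widehat\beta_\lambda=n^{-1}\sum_iy_i\psi_\lambda(x_i)$. For $2^{jd}\le n$ and each fixed $\alpha\ge2$, Rosenthal's inequality and $\|\ftrue\|_\infty\le1$ give
\begin{equation}\label{eq:ros}
\EE|\widehat\beta_\lambda-\beta_\lambda|^\alpha\lesssim n^{-\alpha/2}+n^{1-\alpha}2^{jd(\alpha/2-1)}\lesssim n^{-\alpha/2}.
\end{equation}

\paragraph{Scaling.}
Let $1\le\kappa\le N_n$, to be chosen at the end, and let $N=N(\kappa)$. Let $j_0$ be the largest integer with $2^{j_0d}\le N$. We keep $\widehat\beta_\lambda$ on the levels $j\le j_0$, at cost $O(N/n)$. We discard the levels with $2^{jd}>n$, at cost $O(n^{-2s'/d})=O(1/n)$.

Put $\eta=ps'/4$, and fix an even integer $\alpha\ge4+d/\eta$. For each remaining level $j=j_0+l$, define
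$$
\delta_j=2^{\eta l}\sqrt{N/(n\kappa)},\qquad m_j=2^{-4\eta l}\kappa,
$$
and write $b_\lambda=\beta_\lambda/\delta_j$, $\widehat b_\lambda=\widehat\beta_\lambda/\delta_j$ and $\epsilon_\lambda=\widehat b_\lambda-b_\lambda$. By \eqref{eq:balance}, \eqref{eq:coef} and \eqref{eq:ros}, the sums over level $j$ satisfy
\begin{equation}\label{eq:scaled}
\sum_\lambda|b_\lambda|^p\lesssim m_j,\qquad\EE\sum_\lambda|\epsilon_\lambda|^\alpha\lesssim N2^{dl}(\kappa/N)^{\alpha/2}2^{-\alpha\eta l}\le m_j .
\end{equation}
Since $\sum_j\delta_j^2m_j\lesssim N/n$, it is enough to estimate $(b_\lambda)$ with risk $O(m_j)$ on each level. If $m_j<1$, the zero estimate does so. Assume from now on that $m_j\ge1$.

\paragraph{The estimator on one level.}
Choose an integer $B_j$ and an even integer $h_j\ge2\alpha/p$ with $6m_j\le h_jB_j\lesssim m_j$. Assign the indices of the level independently and uniformly to $B_j$ blocks. Put $w_\lambda=\widehat b_\lambda^{\,\alpha}+1/n>0$.

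Within a block, write $h=h_j$. Let $S_h$ be the elementary symmetric polynomial of order $h$ in the weights of the block, and let $S_h^{(\lambda)}$ be the same polynomial with $w_\lambda$ omitted. We estimate $b_\lambda$ by $\pi_\lambda\widehat b_\lambda$, where
$$
\pi_\lambda=1-S_h^{(\lambda)}/S_h\in[0,1].
$$
If the block has at most $h$ elements, we put $\pi_\lambda=1$ instead.

Call an index {\it minor} if it is not among the $h/2$ indices of largest weight in its block, with ties broken by a fixed order. In a block with more than $h$ elements, counting subsets gives
\begin{equation}\label{eq:vol}
\sum_\lambda\pi_\lambda=h,\qquad\sum_\lambda(1-\pi_\lambda)w_\lambda=\frac{(h+1)S_{h+1}}{S_h}\le2\sum_{\lambda\text{ minor}}w_\lambda .
\end{equation}
The inequality holds because every subset of size $h+1$ contains at least $h/2+1$ minor indices; compare \citet{gs}. In smaller blocks, the first sum is at most $h$ and the second is zero.

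\paragraph{Risk on one level.}
We have $\pi\widehat b-b=\pi\epsilon-(1-\pi)b$ and $(\pi\epsilon)^2\le\pi+|\epsilon|^\alpha$. If $|b|\le2$, then $b^2\le4|b|^p$. If $|b|>2$, then $|\epsilon|$ or $|\widehat b|$ is at least $|b|/2>1$. Hence
$$
(\pi_\lambda\widehat b_\lambda-b_\lambda)^2\lesssim\pi_\lambda+|\epsilon_\lambda|^\alpha+|b_\lambda|^p+(1-\pi_\lambda)w_\lambda .
$$
By \eqref{eq:scaled} and \eqref{eq:vol}, it remains to show that the minor indices have expected total weight $O(m_j)$.

Condition on the data. The index with the $i$-th largest weight in the level is minor with probability at most $\binom{i}{h/2}B_j^{-h/2}\le(2ei/(hB_j))^{h/2}$. By the choice of $h_j$ and $B_j$, this probability is at most $\min\{1,(i/m_j)^{\alpha/p}\}$.

The $i$-th largest $|\widehat b_\lambda|$ is at most the sum of the $\lceil i/2\rceil$-th largest $|b_\lambda|$ and the $\lceil i/2\rceil$-th largest $|\epsilon_\lambda|$. The first of these is $O((m_j/i)^{1/p})$ by \eqref{eq:scaled}. Since $\alpha>p$ and the level has $O(n)$ indices,
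$$
\EE\sum_{\lambda\text{ minor}}w_\lambda\lesssim\sum_{i\ge1}\min\{(m_j/i)^{\alpha/p},1\}+\EE\sum_\lambda|\epsilon_\lambda|^\alpha+1\lesssim m_j .
$$
The total risk is therefore $O(N/n)=O(\rho_n(\kappa))$.

\paragraph{Counting divisions and degree.}
Let $\bar h$ be the largest even integer not exceeding $c_2D$, and put $\kappa=\min\{c_3k\bar h,N_n\}$, for small constants $c_2,c_3$. Choose $D_0$ so large that $\bar h\ge\max\{2\alpha/p,1/c_3\}$ whenever $D\ge D_0$.

On the levels with $m_j\ge\bar h$, take $h_j=\bar h$ and $B_j=\lceil6m_j/\bar h\rceil$. Each block uses at most one parameter, $u=1/S_{\bar h}$, and its output has degree at most $\alpha\bar h+2$ in $(u,Y)$. The $m_j$ decay geometrically, so the number of these blocks is $O(\kappa/\bar h)$. For small $c_3$ it is at most $\lfloor k/2\rfloor\le k-1$.

On the levels with $1\le m_j<\bar h$, take $B_j=1$, and let $h_j$ be the least even integer that is at least $\max\{6m_j,2\alpha/p\}$. These levels share one parameter, the reciprocal of the product of their denominators. Their outputs have degree at most $2+\alpha\sum_jh_j=O(\bar h)$.

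For small $c_2$, we obtain a $(k,D)$-estimator that uses one polynomial and at most $k$ divisions. Finally, $\kappa\asymp\min\{kD,N_n\}$, so $\rho_n(\kappa)\asymp\rho_n(kD)$. \hfill$\square$

\end{document}
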